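# A short proof of the minimax theorem for general bandable covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue and Zou (2013) determined the minimax rates, under the spectral and Frobenius norms, for estimating a large covariance matrix whose entries are dominated by a general decay function. We give a short, self-contained proof of their theorem. One application of Jensen's inequality yields all three terms of the lower bounds, replacing the separate arguments based on Fano's lemma, Assouad's lemma and Pinsker's inequality. A second application controls the stochastic error in both upper bounds. The same argument shows that one of the two conditions of the theorem is unnecessary, and it gives the correct rate when the other fails.

*Keywords:* Covariance matrix; Frobenius norm; Jensen's inequality; Minimax optimal rates; Spectral norm

## 1. Introduction

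A covariance matrix cannot be estimated accurately from fewer observations than variables unless it has some structure. For ordered variables it is natural to assume that covariances decay away from the diagonal. Estimators that exploit this decay include banding [2,16], tapering [6], block thresholding [4] and the blockwise tridiagonal estimator [5].

Suppose that $X_1,\dots,X_n$ are independent copies of a random vector in $\mathbb R^p$ with unknown mean $\mu$ and covariance matrix $\Sigma=(\sigma_{ij})$, and that for a fixed $\rho>0$,
$$\mathrm{pr}\{|v^T(X_1-\mu)|>t\}\le e^{-\rho t^2/2}\quad\text{for all } t>0 \text{ and all unit vectors } v. \tag{1}$$
As in [17], we work in the regime $p>n$, $\log p=o(n)$, with $n$ sufficiently large. The spectral and Frobenius norms are written $\|\cdot\|_2$ and $\|\cdot\|_F$, and $e_1,\dots,e_p$ is the standard basis. The letters $c,C$ denote positive constants free of $n$ and $p$, and $a_n\asymp b_n$ means $c\le a_n/b_n\le C$. A *sign* is a random variable uniform on $\{-1,1\}$.

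Cai et al. [6] found the minimax rates for polynomial decay. Xue and Zou [17] extended them to
$$\mathcal H=\{\Sigma:\ |\sigma_{ij}|\le Mh(|i-j|)\text{ for } i\ne j;\ \lambda_{\max}(\Sigma)\le M_0\}, \tag{2}$$
where $M,M_0>0$ and $h$ is positive, strictly decreasing and integrable on $[1,\infty)$. Their theorem gives the orders of
$$\mathcal M_s=\inf_{\widehat\Sigma}\sup_{\mathcal H}\mathbb E\|\widehat\Sigma-\Sigma\|_2^2,\qquad \mathcal M_f=\inf_{\widehat\Sigma}\sup_{\mathcal H}p^{-1}\mathbb E\|\widehat\Sigma-\Sigma\|_F^2,$$
where the suprema run over all distributions satisfying (1) with $\Sigma\in\mathcal H$.

The proof in [17] contains three lower bound arguments, one by Fano's lemma and two by Assouad's lemma and Pinsker's inequality. It refers to [6] for the divergence between neighboring hypotheses, for three lemmas on the stochastic error of tapering, and for the effect of estimating the mean. Parts of the polynomial case have other proofs. Guntuboyina [9] obtained the polynomial term of the spectral lower bound from Fano's inequality, and Cai and Zhang [5] obtained the spectral upper bound with blocks in place of tapering weights. Al-Ghattas et al. [1] treat covariance operators with general decay, following [6] for the lower bound.

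We prove the full theorem of [17] without invoking any testing lemma or concentration theorem. The simplifications are as follows.

- *One lower bound argument.* A single criterion, valid for any matrix norm, covers all three terms. Membership in $\mathcal H$ is checked once. One divergence is computed, and it is taken against a multiple of the identity, so it reduces to a scalar inequality. No packing set is constructed.
- *One moment inequality.* A direct bound on the second moment of a maximum serves both norms. No large deviation bound has to be converted into a risk bound, and no sample mean term appears.

The ingredients have earlier sources. The Jensen step in the lower bound is the Donsker–Varadhan change of measure. For Bayes risk bounds of this kind see Zhang [18] and Majumdar [13, Theorem 5.1], and for related forms of Fano's inequality see [7,8]. Our three priors are modeled on the families in [6,17]. The block pattern is that of [5], differencing pairs of observations is a classical device [10], and the net and exponential moment arguments are standard [3,15]. Our contribution is the reduction of the theorem to these few steps, together with the extension in Section 3.2.

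## 2. The general minimax theorem

For $k\ge2$ put
$$R_s(k)=\frac kn+\Big(\int_{k/2}^\infty h(t)\,dt\Big)^2,\qquad R_f(k)=\frac kn+\int_{k/2}^\infty h^2(t)\,dt, \tag{3}$$
and let $k_n^s=n\min_kR_s(k)$ and $k_n^f=n\min_kR_f(k)$. For either function $R$ we have $R(n^{1/2})\to0$ and $nR(k)\ge k$. Since $h>0$, we also have $nR(k)\to\infty$ uniformly over bounded $k$. Hence
$$k_n^s,\ k_n^f\to\infty\qquad\text{and}\qquad k_n^s,\ k_n^f=o(n). \tag{4}$$

**Theorem 1** (Xue and Zou [17]). *Suppose that, for some constants $c_s,c_f>0$,*

C1. $\liminf_{n\to\infty}h(c_sk_n^s)(nk_n^s)^{1/2}>0$;

C2. $\liminf_{n\to\infty}h(c_fk_n^f)\,n^{1/2}>0$.

*Then*
$$\mathcal M_s\asymp k_n^s/n+\log(p)/n, \tag{5}$$
$$\mathcal M_f\asymp k_n^f/n. \tag{6}$$

**Remark 1.** The lower bounds use only normal distributions, and every normal distribution with $\Sigma\in\mathcal H$ satisfies (1) with $\rho=1/M_0$. The proof therefore covers the normal model as well.

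The theorem follows from three lemmas, which are proved in the Appendix. The first is the criterion for lower bounds. We set $h(0)=1$.

**Lemma 1.** *Let $\|\cdot\|$ be any norm on $p\times p$ matrices, and let $W$ be a random symmetric matrix taking finitely many values. Suppose that, for some $K,r>0$,*

(i) *$|W_{ij}|\le Kn^{1/2}h(|i-j|)$ for all $i,j$;*

(ii) *$\|W\|_F^2\le r$;*

(iii) *$\mathbb Ee^{-\|A-W\|^2}\le e^{-r/8}$ for every nonrandom matrix $A$.*

*Then $\inf_{\widehat\Sigma}\sup_{\mathcal H}\mathbb E\|\widehat\Sigma-\Sigma\|^2\ge cr/n$, where $c$ depends only on $K,h,M,M_0,\rho$.*

Condition (iii) is easy to check when $W$ is built from independent signs. Every real $x$ is at distance at least $|b|$ from one of $\pm b$, so a sign $\theta$ satisfies
$$\mathbb Ee^{-(x-b\theta)^2}\le\tfrac12(1+e^{-b^2})\le e^{-\min(b^2,1)/4}. \tag{7}$$
The last step uses $e^{-y}\le1-y/2$ on $[0,1]$. Three choices of $W$ now give the lower bounds.

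**Lemma 2.** *We always have $\mathcal M_s\ge c\log(p)/n$. Under* C1, *$\mathcal M_s\ge ck_n^s/n$. Under* C2, *$\mathcal M_f\ge ck_n^f/n$.*

For the upper bounds, let $m=\lfloor n/2\rfloor$ and $Y_l=(X_{2l}-X_{2l-1})/\sqrt2$ for $l\le m$. These vectors are independent, with mean zero and covariance $\Sigma$. Cut $\{1,\dots,p\}$ into consecutive intervals $I_1,I_2,\dots$ of length $k$, the last possibly shorter. Let $B_k(A)$ retain the blocks $A_{ab}=(A_{ij})_{i\in I_a,j\in I_b}$ with $|a-b|\le1$ and replace the others by zero. Define
$$S=\frac1m\sum_{l=1}^mY_lY_l^T,\qquad\widehat\Sigma_k=B_k(S).$$

**Lemma 3.** *For integers $1\le k=o(n)$,*
$$\sup_{\mathcal H}\mathbb E\|\widehat\Sigma_k-\Sigma\|_2^2\le C\,\frac{k+\log p}{n}+C\Big(\sum_{k<j<p}h(j)\Big)^2, \tag{8}$$
$$\sup_{\mathcal H}p^{-1}\mathbb E\|\widehat\Sigma_k-\Sigma\|_F^2\le C\,\frac kn+C\sum_{k<j<p}h^2(j). \tag{9}$$

To deduce Theorem 1, let $k^*$ minimize $R_s$ and take $k=\lceil k^*/2\rceil$. Then $k\le k^*\le k_n^s=o(n)$ and $\sum_{j>k}h(j)\le\int_{k^*/2}^\infty h(t)\,dt$. Thus (8) gives the upper bound in (5). The minimizer of $R_f$ and (9) give the upper bound in (6) in the same way. Lemma 2 supplies the matching lower bounds.

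## 3. Tapering estimators and other decay functions

This section records two further consequences of the lemmas. Neither is needed for Theorem 1.

### 3.1. Minimax optimal estimation by tapering

The proof of Lemma 3 is unchanged if the observations are permuted, or if the cuts are shifted so that the first interval is also short. The average of $S$ over all permutations is the unbiased sample covariance matrix, as in [10]. Among the $k$ shifts, the proportion that retain the entry $(i,j)$ is
$$w_{ij}=k^{-1}\{(2k-|i-j|)_+-(k-|i-j|)_+\},$$
which is the tapering weight of [6] with bandwidth $2k$. Averaging does not increase a convex risk. Changing the divisor of the sample covariance matrix from $n-1$ to $n$ adds at most $\|\Sigma\|/n$ to the error in either norm. We thus recover the upper bounds for the estimator used in [17].

**Corollary 1.** *For $1\le k=o(n)$, the tapering estimator with bandwidth $2k$ satisfies (8) and (9).*

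### 3.2. Minimax rates without conditions C1 and C2

Consider first the Frobenius norm. Put $b_j=\min\{1,n^{1/2}h(j)\}$ for $j\ge1$. Let $W$ have zero diagonal and $W_{ij}=W_{ji}=b_{j-i}\theta_{ij}$ for $i<j$, with independent signs $\theta_{ij}$. By (7), Lemma 1 applies with $K=1$ and $r=\|W\|_F^2\ge p\sum_{j\le p/2}b_j^2$. Let $k$ count the indices with $b_j=1$, so that $k\ge1$ for large $n$. Then
$$k_n^f\le nR_f(2k+2)\le4\sum_{j\ge1}b_j^2,\qquad\sum_{j>p/2}b_j^2\le p\,h(p/2)\sum_{j>p/2}h(j)\to0,$$
because $th(t)$ is bounded. Hence $\mathcal M_f\ge ck_n^f/n$ without C2.

For the spectral norm, define
$$Q_{n,p}=\min_{k=1,2,\dots}\Big\{\frac kn+\Big(\sum_{k<j<p}h(j)\Big)^2\Big\}.$$
Since $Q_{n,p}\to0$, the minimizer is $o(n)$, and (8) gives $\mathcal M_s\le C\{Q_{n,p}+\log(p)/n\}$.

For the converse, put $g_j=\min\{h(j),a\}$ and $s=\sum_{j=1}^{p-1}g_j$, where $a>0$ is chosen by continuity so that $nas=1$. The number $k$ of indices $1\le j<p$ with $h(j)\ge a$ satisfies $1\le k\le s/a=ns^2$ for large $n$. Therefore $Q_{n,p}\le2s^2$.

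Attach independent signs $\theta_i$ to the $d=\lceil p/2\rceil$ odd indices. Set
$$W_{ij}=W_{ji}=(n/2)^{1/2}\theta_i\,g_{|i-j|}\qquad(i\text{ odd},\ j\text{ even}),$$
and let all other entries be zero. Then (i) holds with $K=1$. For odd $i$, the sum $s_i=\sum_{j\text{ even}}g_{|i-j|}$ includes every odd distance up to $p/2$. As $g_j$ is nonincreasing, $s/4\le s_i\le2s$. In particular $\|W\|_F^2\le na\sum_is_i\le2d$.

Use the norm $\lambda\|\cdot\|_2$ with $\lambda^2=32p/(ns^2)$. The vector $v=p^{-1/2}\sum_{j\text{ even}}e_j$ has length at most one, so
$$\lambda^2\|A-W\|_2^2\ge\sum_{i\text{ odd}}\{\lambda(Av)_i-(4s_i/s)\theta_i\}^2.$$
By (7), condition (iii) holds with $r=2d$. Lemma 1 gives $\mathcal M_s\ge cd/(n\lambda^2)\ge cs^2$. Together with the first bound of Lemma 2, this proves the following.

**Corollary 2.** *For every positive, decreasing, integrable $h$,*
$$\mathcal M_s\asymp Q_{n,p}+\log(p)/n,\qquad\mathcal M_f\asymp k_n^f/n.$$

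**Example 1.** Take $h(t)=1/\{(t+1)\log^2(t+1)\}$ and $p=2n$. Here $\int_x^\infty h(t)\,dt=1/\log(x+1)$, so $k_n^s/n\asymp\log^{-2}n$. The choice $k=\lceil n/\log^4n\rceil$ gives $Q_{n,p}\le C(\log\log n)^2/\log^4n$, which is of smaller order. Thus (5) can fail without C1.

## 4. Discussion

The lower bounds share one proof because the loss enters Lemma 1 only through (iii), and the decay function only through (i). The estimators considered here use knowledge of $h$. Data-driven bandwidths under the spectral norm have recently been studied by Sun et al. [14] and Huang et al. [11], and for precision matrices by Liu and Ren [12]. It would be of interest to have an equally short proof that such a rule attains the spectral rate in Corollary 2 for every $h$.

## Appendix. Proofs of lemmas

We use twice the fact that the spectral norm of a symmetric matrix is at most its largest absolute row sum.

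**Proof of Lemma 1.** Put $H=1+2\sum_{j\ge1}h(j)$, $\varepsilon=\min\{1/4,\,1/(2KH)\}$ and $\beta=\min\{M,M_0,1/\rho\}/2$. Define
$$\Sigma_W=\beta(I+\varepsilon n^{-1/2}W).$$
By (i) and the row sum bound, the eigenvalues $\lambda_i$ of $\varepsilon n^{-1/2}W$ lie in $[-1/2,1/2]$. Hence $\Sigma_W$ is positive definite with $\lambda_{\max}(\Sigma_W)\le\min(M_0,1/\rho)$, and by (i) its off-diagonal entries obey (2). So $\Sigma_W\in\mathcal H$, and $N(0,\Sigma_W)$ satisfies (1).

Given $W$, draw the sample $X=(X_1,\dots,X_n)$ from $N(0,\Sigma_W)$. Write $f_W$ for its density and $f_0$ for the density of a sample from $N(0,\beta I)$. Since $\lambda-\log(1+\lambda)\le\lambda^2$ for $|\lambda|\le1/2$, condition (ii) gives
$$\mathbb E\log\frac{f_W(X)}{f_0(X)}=\frac n2\,\mathbb E\sum_i\{\lambda_i-\log(1+\lambda_i)\}\le\frac{\varepsilon^2r}{2}\le\frac r{32}. \tag{10}$$

Write an arbitrary estimator with finite risk as $\widehat\Sigma=\beta(I+\varepsilon n^{-1/2}\widehat W)$. By (10), Jensen's inequality and (iii),
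$$\exp\Big(-\mathbb E\|\widehat W-W\|^2-\frac r{32}\Big)\le\mathbb E\Big[e^{-\|\widehat W-W\|^2}\frac{f_0(X)}{f_W(X)}\Big]=\int\mathbb E_W\big[e^{-\|\widehat W(x)-W\|^2}\big]f_0(x)\,dx\le e^{-r/8}.$$
Therefore $\mathbb E\|\widehat\Sigma-\Sigma_W\|^2\ge3\beta^2\varepsilon^2r/(32n)$. The maximum risk is at least this average risk. □

**Proof of Lemma 2.** In each part we exhibit a matrix $W$ for Lemma 1. In Parts II and III, (4) ensures that $1\le k\le p/2$.

*Part I. The logarithmic term of the spectral risk.* Let $W=2(\log p)^{1/2}e_Je_J^T$ with $J$ uniform on $\{1,\dots,p\}$, and let $r=\|W\|_F^2=4\log p$. Condition (i) holds with $K=2$. Distinct values of $W$ are at spectral distance $2(\log p)^{1/2}$, so at most one of them is closer than $(\log p)^{1/2}$ to $A$. Thus
$$\mathbb Ee^{-\|A-W\|_2^2}\le2/p\le p^{-1/2}=e^{-r/8},$$
and $\mathcal M_s\ge c\log(p)/n$.

*Part II. The bandwidth term of the spectral risk.* Let $k=\lfloor c_sk_n^s/2\rfloor$. With independent signs $\theta_i$, put
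$$W=\theta v^T+v\theta^T,\qquad\theta=\sum_{i=1}^k\theta_ie_i,\qquad v=k^{-1/2}\sum_{j=k+1}^{2k}e_j,$$
and let $r=\|W\|_F^2=2k$. The nonzero entries have modulus $k^{-1/2}$ and satisfy $1\le|i-j|\le c_sk_n^s$, so C1 gives (i) with a constant $K$. As $v$ is a unit vector and $Wv=\theta$,
$$\|A-W\|_2^2\ge\sum_{i=1}^k\{(Av)_i-\theta_i\}^2.$$
Now (7) and independence give (iii). Hence $\mathcal M_s\ge ck_n^s/n$.

*Part III. The Frobenius risk.* Let $k=\lfloor c_fk_n^f\rfloor$. Let $W_{ij}=W_{ji}$ be independent signs for the $d\ge kp/2$ pairs with $1\le j-i\le k$, and let all other entries be zero. Take $r=\|W\|_F^2=2d$. Condition C2 gives (i) with a constant $K$. Applying (7) to these $d$ entries gives (iii) for $\|\cdot\|_F$. Hence $\mathcal M_f\ge cd/(np)\ge ck_n^f/n$. □

**Proof of Lemma 3.** Write $D=S-\Sigma$.

*Part I. A moment inequality.* We show that any set $V$ of $N$ pairs of unit vectors with $\log(2N)\le m$ satisfies
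$$z^2:=\mathbb E\max_{(u,v)\in V}(u^TDv)^2\le C\log(2N)/n. \tag{11}$$

For a unit vector $v$, let $U_l=v^T(X_l-\mu)$. By (1), $\mathbb Ee^{\rho U_l^2/4}\le1+\int_1^\infty x^{-2}dx=2$. Since $(v^TY_1)^2\le U_1^2+U_2^2$, we get $\mathbb Ee^{\rho(v^TY_1)^2/4}\le4$. By $|xy|\le(x^2+y^2)/2$ and convexity, the variable $\xi=\rho(u^TY_1)(v^TY_1)/4$ has $\mathbb Ee^{|\xi|}\le4$. Thus $\eta=\xi-\mathbb E\xi$ has $\mathbb Ee^{|\eta|}\le16$, and the exponential series gives
$$\mathbb Ee^{t\eta}\le1+t^2\,\mathbb Ee^{|\eta|}\le e^{16t^2}\qquad(|t|\le1).$$

The variable $\rho m\,u^TDv/4$ is a sum of $m$ independent copies of $\eta$. The function $\cosh\sqrt x=\sum_jx^j/(2j)!$ is convex on $[0,\infty)$. So for $0<t\le1$, Jensen's inequality yields
$$\tfrac12e^{t\rho mz/4}\le\cosh(t\rho mz/4)\le\sum_{(u,v)\in V}\mathbb E\cosh(t\rho m\,u^TDv/4)\le Ne^{16mt^2}.$$
Taking $t^2=\log(2N)/m$ gives $z\le68t/\rho$, which proves (11).

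*Part II. The Frobenius risk.* Decompose
$$\widehat\Sigma_k-\Sigma=B_k(D)+\{B_k(\Sigma)-\Sigma\}. \tag{12}$$
The first term has at most $3k$ nonzero entries per row. Each has mean square at most $C/n$, by (11) with $V=\{(e_i,e_j)\}$. The entries of the second term vanish for $|i-j|\le k$ and are otherwise bounded by $Mh(|i-j|)$. Summing squares gives (9).

*Part III. The spectral risk.* By the row sum bound, the second term of (12) has spectral norm at most $2M\sum_{k<j<p}h(j)$. The first term is the sum of its three block diagonals, so $\|B_k(D)\|_2\le3\max_{a,b}\|D_{ab}\|_2$.

For each $a$, choose a maximal $1/4$-separated set $V_a$ of unit vectors supported on $I_a$. Comparing volumes of balls of radii $1/8$ and $9/8$ shows that $|V_a|\le9^k$. Approximating the leading singular vectors of $D_{ab}$ within $1/4$ gives
$$\|D_{ab}\|_2\le\max_{u\in V_a,\,v\in V_b}|u^TDv|+\tfrac12\|D_{ab}\|_2.$$
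Hence $\|B_k(D)\|_2\le6\max_{(u,v)\in V}|u^TDv|$, where $V=\bigcup_{a,b}V_a\times V_b$ has $N\le p^281^k$ elements. Since $\log(2N)\le C(k+\log p)=o(n)$, inequality (11) applies and gives $\mathbb E\|B_k(D)\|_2^2\le C(k+\log p)/n$. This proves (8). □
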